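# COLLAPSIBILITY CHARACTERIZES THE PL TYPES OF EFFICIENT SETS OF POLYTOPES

Claude

*Autonomous unpublished manuscript*

Abstract. *We determine, up to piecewise linear (PL) homeomorphism, all efficient sets of polytopes in $\mathbb R^N$, $N\ge2$, with respect to line-free closed convex cones with interior points. They are exactly the collapsible polyhedra which admit a PL embedding into $\mathbb R^{N-1}$, the parameter space of the Brosowski–Conci scalarization. The same holds for weakly efficient sets. The number of objective functions is not prescribed. For metrizable compact convex feasible sets in locally convex spaces we show that an efficient set which is homeomorphic to a polyhedron of dimension at most two is still collapsible.*

## 1. INTRODUCTION

A basic question of vector optimization is which shapes the set of solutions can have. We study it in the setting of Brosowski, da Silva [3]. Let $Y$ be a Hausdorff locally convex $\mathbb R$-vector space, let $Z\subset Y$ be a non-empty compact convex feasible set, and let $K_0\subset Y$ be a line-free closed convex cone with dual cone $K_0^*$.

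**Definition 1.1.** *The efficient set is*
$$\operatorname{Eff}(Z,K_0):=\{v\in Z\mid (v-K_0)\cap Z=\{v\}\}.$$
*If $\operatorname{int}K_0\ne\emptyset$, the weakly efficient set is*
$$\operatorname{WEff}(Z,K_0):=\{v\in Z\mid (v-\operatorname{int}K_0)\cap Z=\emptyset\}.$$

Let $Y=\mathbb R^N$, let $\gamma\in\operatorname{int}K_0$, and let $\Lambda$ be a linear complement of $\mathbb R\gamma$. The scalarization of [2, 3] consists of the following problems, where $\lambda\in\Lambda$:

**MPS($\lambda$).** Minimize $z$ subject to $v\in Z$ and $v-z\gamma-\lambda\in-K_0$.

Their solutions yield exactly the weakly efficient points, so that $N-1$ parameters suffice, compare [3, Theorems 4.11, 4.13 and 4.15]. Indeed, the projection along $\gamma$ embeds the weakly efficient set into $\Lambda$. We ask which subsets of the parameter space arise in this way.

The classical results give necessary conditions. Efficient sets of compact convex sets in $\mathbb R^N$ are connected and even contractible, compare Peleg [15], Naccache [14] and Luc [13]; for recent work on unbounded problems see [7]. Smooth strongly convex problems without side-conditions have a simplex as efficient set, up to diffeomorphism, if a rank condition holds [6]. To our knowledge, the possible efficient sets have not been determined even for finitely many linear objectives and side-conditions.

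A *polytope* is the convex hull of a non-empty finite set. A *polyhedron* is a finite union of polytopes.

**Definition 1.2.** *Let $\sigma$ be a simplex of a triangulation, $\dim\sigma\ge1$, and let $\tau$ be a facet of $\sigma$ which is a proper face of no other simplex. The removal of the relative interiors of $\sigma$ and $\tau$ is an elementary collapse. We write $X\searrow X'$ if the polyhedron $X$ can be reduced to $X'$ by elementary collapses in some triangulation. If $X'$ can be taken to be a point, then $X$ is called collapsible.*

Collapsible polyhedra are contractible, but the converse is false. Our main result, Theorem 3.5, is the following:

*Let $N\ge 2$. A polyhedron is PL homeomorphic to the efficient set of a polytope in $\mathbb R^N$, with respect to a line-free closed convex cone with interior points, if and only if it is collapsible and admits a PL embedding into $\mathbb R^{N-1}$.*

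Thus, the dimension bound of the scalarization and collapsibility are together a complete list of restrictions.

In § 2 we prove the necessity by moving a hyperplane through a polytope. This is the easier half, and arguments of this kind are familiar. In particular, Chen, Frick, Shiu [4] proved that the nerve of finitely many open convex sets with convex union is collapsible. Jeffs, Novik [12] showed that the converse of that theorem fails when the triangulation is prescribed.

In § 3 we prove the sufficiency. We use the fact that stellar subdivisions can be carried out on convex polytopes, due to Ewald, Shephard [5]; compare also its use by Adiprasito, Izmestiev [1]. The new point is that the side of a hyperplane on which each new vertex is placed can be chosen so as to reverse any elementary collapse, without raising the dimension. A different convexity description of collapsible polyhedra, by median cubical subdivisions, was given by van de Vel [17].

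In § 4 we admit infinitely many side-conditions, objectives and variables. For metrizable $Z$, no new polyhedra of dimension at most two appear. This is analogous to a theorem of Isbell [10] on injective metric spaces. Higher dimensions remain open in this generality.

In § 5 we show by examples that all the types found occur for problems which are stable under perturbation, and also for strongly convex objectives. We also show that the number of objectives cannot be bounded in terms of $N$. We do not classify the efficient sets for a prescribed number of objectives.

The join is denoted by $*$. We use the following standard facts, compare [8, Chapters I and II] and [16].

(P1) The relation $\searrow$ is transitive and invariant under PL homeomorphisms. Each triangulation of a collapsible polyhedron has a subdivision which can be reduced to a vertex by elementary collapses. A subdivision of a subcomplex extends to the whole complex.

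(P2) The link of a point in a polyhedron is well defined up to PL homeomorphism.

(P3) In a triangulated PL $n$-sphere the link of a $(k-1)$-simplex is a PL $(n-k)$-sphere. The PL homeomorphisms of a PL sphere act transitively on its points.

## 2. NECESSARY CONDITIONS

In this section $Z\subset\mathbb R^N$ is a polytope and $\operatorname{int}K_0\neq\emptyset$. For a linear functional $w$ let $Z_w$ be the face of $Z$ on which $w$ attains its minimum. For a set $\Omega$ of linear functionals put
$$M(Z,\Omega):=\bigcup_{w\in\Omega}Z_w .$$
We begin with the usual description by supporting functionals.

**Lemma 2.1.** *We have*
$$\operatorname{Eff}(Z,K_0)=M(Z,\operatorname{int}K_0^*),\qquad \operatorname{WEff}(Z,K_0)=M(Z,K_0^*\setminus\{0\}).$$
*Both sets of functionals are non-empty, convex, and do not contain $0$.*

*Proof.* The second equation follows by separating $Z$ from $v-\operatorname{int}K_0$.

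The set $\operatorname{int}K_0^*$ consists of the functionals which are positive on $K_0\setminus\{0\}$. Their minimal points are efficient. Conversely, let $v$ be efficient. The cone generated by $Z-v$ is closed and misses a compact convex base of $-K_0$. Strict separation gives $w\in\operatorname{int}K_0^*$ with $v\in Z_w$.

The last assertion holds since $K_0^*$ is line-free and has interior points. ∎

Let $P$ be a polytope and let $h$ be an affine function which vanishes at no vertex of $P$. We denote by $P^-(h)$ the union of all faces of $P$ contained in $\{h<0\}$.

**Lemma 2.2.** *Let $\Omega$ be a non-empty convex set of linear functionals with $0\notin\Omega$. Then there exist a line-free polyhedral cone $K$ with interior points, a polytope $P$, and an affine function $h$ such that*
$$M(Z,\Omega)=\operatorname{Eff}(Z,K)=P^-(h).$$

*Proof.* For each of the finitely many faces $Z_w$, $w\in\Omega$, choose one functional in $\Omega$ which defines it. Let $\Omega_0\subset\Omega$ be the convex hull of these functionals.

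If a face $F$ is not contained in $M(Z,\Omega)$, then the closed cone $\{w\mid F\subset Z_w\}$ misses the compact set $\Omega_0$. Hence there is a polytope $\Omega_1$ with $\Omega_0\subset\operatorname{int}\Omega_1$ which misses all these cones and the origin. Let $K$ be the cone whose dual is generated by $\Omega_1$. It is line-free and has interior points, and Lemma 2.1 gives
$$\operatorname{Eff}(Z,K)=M(Z,\operatorname{int}K^*)=M(Z,\Omega).$$

The faces $Z_w$, $w\in\operatorname{int}K^*$, are exactly the bounded faces of $Q:=Z+K$. Choose $w\in\operatorname{int}K^*$ and $t>\max_Zw$, and put
$$P:=Q\cap\{w\le t+1\},\qquad h:=w-t.$$
Then $P$ is a polytope, and its faces in $\{h<0\}$ are the bounded faces of $Q$. ∎

**Lemma 2.3.** *If $P^-(h)$ is non-empty, then it is collapsible.*

*Proof.* We use induction on $\dim P$ and, for fixed dimension, on the number of vertices in $X:=P^-(h)$. The case of one vertex is trivial, so assume there are at least two. After a small change of $h$, its values at the vertices of $P$ are distinct.

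Let $v$ be the vertex of $X$ at which $h$ is largest. Let $C$ be the union of the faces in $X$ which contain $v$, and let $X'$ be the union of the others. For small $\eta>0$ we have
$$X'=P^-(h-h(v)+\eta).$$
Thus, $X'$ is collapsible by the induction hypothesis.

Put $A:=C\cap X'$. A ray from $v$ which meets $C\setminus\{v\}$ intersects $P$ in a segment $[v,y]\subset C$. The smallest face containing $y$ does not contain $v$, since otherwise the segment could be prolonged. For every other point of the segment, the smallest face does contain $v$. So $y$ is the only point of the ray in $A$. Consequently $C=v*A$, and $A$ is a link of $v$ in $X$.

Let $H$ be a hyperplane which strictly separates $v$ from the other vertices of $P$. A face containing $v$ lies in $X$ if and only if $h$ decreases along all its edges starting at $v$. Hence
$$C\cap H=(P\cap H)^-(h-h(v)).$$
This set is non-empty, because $v$ does not minimize $h$ on $P$. It is collapsible, because $\dim(P\cap H)<\dim P$. Since it is also a link of $v$ in $X$, (P2) shows that $A$ is collapsible.

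By (P1), we can triangulate $X'$ so that $A$ is a subcomplex which is reduced to a vertex $p$ by elementary collapses $(\sigma_j,\tau_j)$. The pairs $(v*\sigma_j,v*\tau_j)$ then give
$$X=X'\cup(v*A)\searrow X'\cup[v,p]\searrow X'.$$
Therefore $X$ is collapsible. ∎

**Theorem 2.4.** *Let $Z\subset\mathbb R^N$ be a polytope and let $K_0$ be a line-free closed convex cone with interior points. Then $\operatorname{Eff}(Z,K_0)$ and $\operatorname{WEff}(Z,K_0)$ are collapsible polyhedra, and the projection along $\gamma$ embeds them into $\Lambda$.*

*Proof.* Collapsibility follows from Lemmas 2.1–2.3. If $v,v'\in Z$ and $v-v'=t\gamma$ with $t>0$, then $v$ is not weakly efficient. So the projection is injective on both sets. ∎

## 3. PROBLEMS WITH A PRESCRIBED EFFICIENT SET

Let $N\ge2$ and let $S$ be the boundary of a fixed $N$-simplex in $\mathbb R^N$. We consider triangulations $T$ of $S$ in which each vertex is marked *low* or *high*. A simplex is called low (resp. high) if all its vertices are low (resp. high). Otherwise it is called *mixed*.

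The marked triangulation $T$ is *admissible* if it is isomorphic to the boundary complex of a simplicial polytope $P\subset\mathbb R^N$ in such a way that some affine function $h$ is negative at the low vertices of $P$ and positive at the high ones. Only a combinatorial isomorphism is required. The positions of the vertices in $S$ and in $P$ are unrelated.

A polyhedron $X\subset S$ is *realizable* if it is the union of the low simplices of an admissible triangulation. It is then PL homeomorphic to $P^-(h)$.

To *star* a simplex $F$, $\dim F\geq1$, means to perform the stellar subdivision at a point of its relative interior.

**Lemma 3.1.** *Let $T$ be admissible. Star a simplex $F$ at an arbitrary relative interior point, and give the new vertex a mark which occurs among the vertices of $F$. Then the new triangulation is admissible.*

*Proof.* We can assume $0\in\operatorname{int}P$. The face of $P$ corresponding to $F$ has a relative interior point $x$ at which $h$ has the required sign. For small $\eta>0$, the function $h$ has the same sign at $p:=(1+\eta)x$.

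The point $p$ violates the inequalities of exactly those facets which contain this face, and it satisfies all others strictly. Hence the boundary complex of $\operatorname{con}(P\cup\{p\})$ is the stellar subdivision of that of $P$ at this face, compare [5]. ∎

The next lemma allows a realizable set to grow a little inside any given polyhedron.

**Lemma 3.2.** *Let $X\subset X'\subset S$ be polyhedra, where $X$ is realizable. Let $d:X'\to[0,\infty)$ be a PL function with $d^{-1}(0)=X$. Then*
$$X'_\varepsilon:=\{x\in X'\mid d(x)\le\varepsilon\}$$
*is realizable for all sufficiently small $\varepsilon>0$.*

*Proof.* Let $T$ be an admissible triangulation which realizes $X$.

*Step 1.* Star an edge of $T$, and mark the new vertex low if and only if the edge is low. By Lemma 3.1, the result is admissible. It still realizes $X$. In fact, if the edge is not low, then no low simplex is changed or created. If it is low, then a simplex containing the new vertex is low exactly when the smallest old simplex containing it was low.

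Write $X'$ as a finite union of polytopes on each of which $d$ is affine. Write each of these polytopes as an intersection of finitely many closed half-spaces. For each bounding hyperplane in turn, star all edges whose endpoints lie strictly on opposite sides, at their points of intersection with the hyperplane. This creates no new edge crossing this hyperplane or an earlier one.

After finitely many steps every simplex lies on one closed side of each hyperplane. So we can assume that $X'$ is a subcomplex of $T$ and that $d$ is affine on its simplices.

*Step 2.* Let $\varepsilon>0$ be smaller than all values of $d$ at high vertices of $X'$. Star all mixed simplices $F$ of $T$, in order of decreasing dimension, at points $p_F$ chosen as follows:

(i) if $F\subset X'$, choose $p_F$ with $d(p_F)=\varepsilon$ and mark it low;

(ii) if $F\not\subset X'$, choose $p_F$ arbitrarily and mark it high.

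Each $F$ is still a simplex when its turn comes, and it carries both marks. By Lemma 3.1, the final triangulation is admissible. It consists of the low and the high simplices of $T$ and of the simplices
$$\rho*p_{F_1}*\dots*p_{F_r},\qquad r\geq1. \tag{1}$$
Here $F_1\subsetneq\dots\subsetneq F_r$ are mixed simplices of $T$, and $\rho$ is empty or a low or high face of $F_1$.

If $F_r\not\subset X'$, then the simplex (1) is not low, and its relative interior misses $X'$.

Now let $F_r\subset X'$. If $\rho$ is empty or low, then (1) is low and lies in $X'_\varepsilon$. If $\rho$ is high, then (1) is not low and meets $X'_\varepsilon$ exactly in its low face $p_{F_1}*\dots*p_{F_r}$.

Finally, the low simplices of $T$ lie in $X'_\varepsilon$ and the high ones miss it. Thus, the union of the low simplices is $X'_\varepsilon$. ∎

For an elementary collapse, this small growth already restores the removed simplex, up to a homeomorphism of the whole sphere.

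**Lemma 3.3.** *Let $X'$ be a subcomplex of a triangulation of $S$, and let $X$ arise from $X'$ by an elementary collapse. Then there is a PL function $d:X'\to[0,1]$ with $d^{-1}(0)=X$ such that, for each $0<\varepsilon<1$, some PL homeomorphism of $S$ maps $X'$ onto $X'_\varepsilon$.*

*Proof.* Let $(\sigma,\tau)$ be the removed pair. Write $\sigma=a*\tau$ with a vertex $a$, put $k:=\dim\sigma$, and let $b$ be the barycentre of $\tau$. Then $\sigma$ is the cone with apex $b$ over
$$\sigma\cap X=a*\partial\tau .$$
(For $k=1$ we have $\partial\tau=\emptyset$.) Put $d=0$ on $X$ and $d(b)=1$, and extend $d$ affinely along the segments of this cone.

Let $L$ be the link of $\tau$ in $S$. No simplex of $X$ contains $\tau$. Therefore $X$ meets the star $\tau*L$ only in its boundary $\partial\tau*L$.

By (P3), we can identify $L$ with the boundary of a simplex $\Delta\subset\mathbb R^{N-k}$ such that $a$ is a vertex of $\Delta$ and $0\in\operatorname{int}\Delta$. Identify $\tau$ affinely with a simplex in $\mathbb R^{k-1}$ such that $b=0$. The join of these identifications is a PL homeomorphism of $\tau*L$ onto
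$$W:=\operatorname{con}(\tau\cup\Delta)\subset\mathbb R^{k-1}\times\mathbb R^{N-k},$$
and it is affine on $\sigma$. If $q$ denotes the gauge of $\tau$, then
$$\sigma=\{(y,ta)\mid t\ge0,\ q(y)+t\le1\},\qquad d(y,ta)=1-q(y)-t .$$

Put $\mu:=1-\varepsilon$ and choose $\mu<\nu<1$. The polytope
$$W':=\operatorname{con}(\mu\tau\cup\nu\Delta)=(\mu\,\partial\tau)*(\nu\Delta)$$
lies in $\operatorname{int}W$, and so it misses $X$.

The point $\mu a$ is interior to $\nu\Delta$. Map $\nu\Delta$ onto itself by fixing the boundary, sending $0$ to $\mu a$, and extending conically. The join of this map with the identity of $\mu\,\partial\tau$ is a PL homeomorphism of $W'$ which fixes $\partial W'$. Extend it to $S$ by the identity. It maps
$$X'\cap W'=(\mu\,\partial\tau)*[0,\nu a]$$
onto
$$(\mu\,\partial\tau)*[\mu a,\nu a]=\{(y,ta)\in\sigma\cap W'\mid q(y)+t\ge\mu\}=X'_\varepsilon\cap W'.$$
Outside $W'$ the sets $X'$ and $X'_\varepsilon$ coincide, since $\{d>\varepsilon\}\subset\mu\sigma\subset W'$. ∎

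**Theorem 3.4.** *For each collapsible polyhedron $X\subset S$ there is a PL homeomorphism $g$ of $S$ such that $g(X)$ is realizable.*

*Proof.* By (P1), some triangulation of $S$ has subcomplexes
$$X_0\subset X_1\subset\dots\subset X_m=X$$
such that $X_0$ is a point and $X_j$ arises from $X_{j+1}$ by an elementary collapse. A vertex of the simplex bounded by $S$ is realizable. So the assertion holds for $X_0$, by (P3).

Assume $g(X_j)$ is realizable. Let $d$ be the function of Lemma 3.3 for the pair $X_j\subset X_{j+1}$. Apply Lemma 3.2 to $g(X_j)\subset g(X_{j+1})$ and $d\circ g^{-1}$. It shows that $g((X_{j+1})_\varepsilon)$ is realizable for some $0<\varepsilon<1$.

By Lemma 3.3, we have $(X_{j+1})_\varepsilon=g'(X_{j+1})$ for a PL homeomorphism $g'$ of $S$. Hence $(g\circ g')(X_{j+1})$ is realizable. ∎

**Theorem 3.5.** *Let $N\ge2$ and let $X$ be a polyhedron. Then the following are equivalent:*

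*(a) $X$ is PL homeomorphic to $\operatorname{Eff}(Z,K_0)$ for a polytope $Z\subset\mathbb R^N$ and a line-free closed convex cone $K_0\subset\mathbb R^N$ with interior points.*

*(b) $X$ is PL homeomorphic to $\operatorname{WEff}(Z,K_0)$ for such a pair $Z,K_0$.*

*(c) $X$ is collapsible and admits a PL embedding into $\mathbb R^{N-1}$.*

*If (c) holds, then one can choose $Z$ with interior points and $K_0$ polyhedral such that $\operatorname{Eff}(Z,K_0)=\operatorname{WEff}(Z,K_0)$.*

*Proof.* By Theorem 2.4, each of (a) and (b) implies (c).

Assume (c), and embed $X$ into a facet of $S$. By Theorem 3.4, $X$ is PL homeomorphic to $P^-(h)$ for a simplicial $N$-polytope $P$. Since $X\neq S$, the function $h$ takes both signs on $P$. After a translation and a scaling of $h$ we can assume
$$P=\{x\mid a_j(x)\le1\text{ for all }j\},\qquad h=u-1,$$
with linear functionals $a_j$ and $u$.

The projective map $x\mapsto x/(1-u(x))$ sends $P\cap\{h<0\}$ onto
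$$Q:=\{y\mid a_j(y)\le1+u(y)\text{ for all }j\}.$$
Its inverse is $y\mapsto y/(1+u(y))$. Here $1+u>0$ on $Q$, because $\max_ja_j(y)>0$ for $y\ne0$. The recession cone $K$ of $Q$ is generated by $P\cap\{h=0\}$. Thus, $K$ is line-free and has interior points.

The bounded faces of $Q$ are the images of the faces of $P$ contained in $\{h<0\}$. They form a simplicial complex isomorphic to that of $P^-(h)$. So their union $X^\circ$ is PL homeomorphic to $X$.

The bounded faces of $Q$ are also exactly the sets of minimal points on $Q$ of the functionals in $\operatorname{int}K^*$. For each bounded face $F$ choose such a functional $w_F$. Choose a polytope
$$\Omega=\operatorname{con}(c_1,\dots,c_e)\subset\operatorname{int}K^*$$
which contains all $w_F$ in its interior, and put
$$K_0:=\{y\mid c_i(y)\ge0,\ i=1,\dots,e\}.$$
This cone is line-free and has interior points.

Let $Z\subset Q$ be a polytope with interior points which contains $X^\circ$. A functional in $\operatorname{int}K^*$ has the same minimal points on $Z$ as on $Q$. Further we have
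$$w_F\in\operatorname{int}K_0^*\subset K_0^*\setminus\{0\}\subset\operatorname{int}K^*.$$
By Lemma 2.1, it follows that
$$X^\circ\subset\operatorname{Eff}(Z,K_0)\subset\operatorname{WEff}(Z,K_0)\subset X^\circ .$$
This proves (a), (b) and the last assertion. ∎

For given objective functions $c_1,\dots,c_e$, a point $v\in Z$ is called efficient if no point of $Z$ improves one objective without worsening another. No assumption on the rank of the objectives is needed for the following

**Corollary 3.6.** *Let $N\geq2$. Up to PL homeomorphism, the efficient sets of finitely many linear objective functions on polytopes in $\mathbb R^N$ are exactly the $N$-simplex and the collapsible polyhedra in $\mathbb R^{N-1}$.*

*Proof.* By Isermann [11], the efficient set is $M(Z,\Omega)$, where $\Omega$ consists of the combinations of the objectives with positive coefficients. If $0\in\Omega$, this set is $Z$, which is PL homeomorphic to a simplex of dimension at most $N$. Otherwise Lemma 2.2 and Theorem 2.4 apply.

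Conversely, the $N$-simplex is efficient for two opposite objectives. The other polyhedra are given by Theorem 3.5. ∎

**Remark.** Each polyhedron of dimension $n$ embeds into $\mathbb R^{2n+1}$. Thus, every $n$-dimensional efficient set of a linear problem on a polytope already occurs, up to PL homeomorphism, with $2n+2$ variables.

## 4. SEMI-INFINITE AND INFINITE PROBLEMS

In this section $Z$ is a non-empty metrizable compact convex subset of $Y$, and $E:=\operatorname{Eff}(Z,K_0)$. The cone $K_0$ need not have interior points.

As in [3], we replace the vector inequality by scalar ones. The set of all $(x,y)\in Z\times Z$ with $x-y\notin K_0$ is covered by the open sets $\{\ell(x-y)<0\}$, $\ell\in K_0^*$. Countably many of them suffice. So there are $\ell_1,\ell_2,\ldots\in K_0^*$ with $|\ell_i|\le1$ on $Z$ such that, for $x,y\in Z$,
$$x-y\in K_0\iff \ell_i(y)\le\ell_i(x)\ \text{ for all } i. \tag{2}$$
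Since $K_0$ is line-free, the $\ell_i$ separate the points of $Z$.

For $x\in Z$ and $t>0$ let $r_t(x)$ be the minimal point on $Z$ of the continuous, strictly convex function
$$y\mapsto\sum_{i=1}^\infty2^{-i}\exp\big(\ell_i(y-x)/t\big). \tag{3}$$

**Lemma 4.1.** *(i) The point $r_t(x)$ lies in $E$ and depends continuously on $(x,t)$.*

*(ii) For all $i$ we have $\ell_i(r_t(x)-x)\le t\,i\log2$.*

*(iii) If $x_j\to x\in E$ and $t_j\to0$, then $r_{t_j}(x_j)\to x$.*

*(iv) $E$ is contractible.*

*Proof.* (i) By (2), a different point of $Z$ in $r_t(x)-K_0$ would give a smaller value of (3). Continuity follows from the compactness of $Z$ and the uniqueness of the minimal point.

(ii) The value of (3) at $y=x$ is $1$. So each term is at most $1$ at $y=r_t(x)$.

(iii) By (ii) and (2), each cluster point $y$ satisfies $x-y\in K_0$. Since $x$ is efficient, $y=x$.

(iv) Put $r_0(x):=x$ for $x\in E$. By (i) and (iii), the identity of $E$ is homotopic to $r_1|_E$. This map factors through the convex set $Z$. ∎

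**Theorem 4.2.** *Let $X$ be a polyhedron of dimension at most two. Then $X$ is homeomorphic to the efficient set of a non-empty metrizable compact convex set in a Hausdorff locally convex space, with respect to a line-free closed convex cone, if and only if $X$ is collapsible.*

*Proof.* $(\Leftarrow)$. Apply Theorem 3.5 with $N=6$.

$(\Rightarrow)$. Identify $E$ with $X$ and choose a triangulation. Remove triangles by elementary collapses as long as possible. If no triangle remains, the result is a graph. It is a tree by Lemma 4.1 (iv), and so $X$ is collapsible.

Now assume that some triangles remain, and let $A\subset E$ be their union. Every edge of $A$ lies in at least two triangles of $A$. Let $a$ be a maximal point on $A$ of
$$\psi(y):=\sum_i2^{-i}\exp\ell_i(y),$$
and define a continuous affine function on $Z$ by
$$f(y):=\sum_i2^{-i}\exp(\ell_i(a))\,\ell_i(y-a).$$
Then $f(a)=0$. The strict convexity of the exponential function gives
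$$f(y)<\psi(y)-\psi(a)\le0\qquad\text{for } y\in A\setminus\{a\}. \tag{4}$$
Since $\sum_i i2^{-i}=2$, Lemma 4.1 (ii) implies
$$f(r_t(x))\le f(x)+4t\qquad\text{for } x\in Z. \tag{5}$$

After a stellar subdivision, if necessary, $a$ is a vertex. Let $U$ be its open star in $E$. The link of $a$ in $A$ is a non-empty graph whose vertices have degree at least two. Hence it contains a simple closed curve. The link of $a$ in $E$ is also a graph, so this curve is not null-homotopic in it. Shrinking the curve towards $a$, we obtain loops in $A\setminus\{a\}$, arbitrarily close to $a$, which are not null-homotopic in $U\setminus\{a\}$.

By Lemma 4.1 (iii), there are a convex neighbourhood $V$ of $a$ in $Z$ and a number $t_0>0$ such that $r_t(V)\subset U$ for $0<t\le t_0$. Choose one of our loops $c$ inside $V\cap U$. By (4), there is $\eta>0$ such that $c$ lies in the convex set
$$C:=V\cap\{f\le-\eta\}.$$
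Fix $0<t<\min(t_0,\eta/4)$. By (5), we have $r_s(C)\subset U\setminus\{a\}$ for $0<s\le t$.

Thus, the loops $r_s\circ c$, $0\le s\le t$, form a homotopy in $U\setminus\{a\}$. The last of them is null-homotopic there, because $C$ is convex. Hence so is $c$, which is a contradiction. ∎

## 5. SOME EXAMPLES

**Example 5.1.** *Contractible polyhedra which are not efficient sets.*

A planar complex which contains a triangle has an edge lying in exactly one triangle. Hence every contractible polyhedron in the plane is collapsible. So for $N\le3$ one can replace collapsibility by contractibility in Theorem 3.5.

For $N\ge4$ this is no longer possible. Bing's house with two rooms is a contractible two-dimensional polyhedron in $\mathbb R^3$ which is not collapsible [16]. By Theorem 4.2, it is not even the efficient set of a semi-infinite problem with compact feasible set.

The same is true of the dunce hat $D$. However, $D\times[0,1]$ is collapsible by Zeeman [19]. It is therefore, up to PL homeomorphism, the efficient set of a linear problem on a polytope.

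**Example 5.2.** *Manifolds.*

By Whitehead's theorem, a collapsible PL manifold is a PL ball [16, Chapter 3]. Thus, a compact PL manifold is PL homeomorphic to the efficient set of a polytope if and only if it is a PL ball.

By Novikov's theorem, no algorithm decides whether a triangulated closed PL $5$-manifold is a PL sphere, compare [18]. Such a manifold is a PL sphere exactly when the removal of an open $5$-simplex leaves a PL ball. We obtain:

*No algorithm decides whether a given five-dimensional simplicial complex is PL homeomorphic to the efficient set of a linear problem on a polytope.*

**Example 5.3.** *Stable problems on a simplex.*

Let $X$ be collapsible. We use the notation of the proof of Theorem 3.5. Let $y_1,\dots,y_m$ be the vertices of $Q$. On the simplex of probability vectors $p\in\mathbb R^m$ consider the objectives
$$p\mapsto\sum_jp_j\,c_i(y_j),\qquad i=1,\dots,e .$$
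A convex combination of them corresponds to a functional $w\in\Omega$. Its minimal face is spanned by the indices of those $y_j$ which minimize $w$. Hence the efficient faces, and likewise the weakly efficient faces, form a complex isomorphic to that of $X^\circ$.

This complex is unchanged under all sufficiently small perturbations of the matrix $(c_i(y_j))$. In fact, no new face can appear, by compactness of the set of weights. Further, let $F$ be a bounded face of $Q$ and write $w_F=\sum_i\mu_ic_i$ with all $\mu_i>0$. The equations for $\mu$ which state that the values at the vertices of $F$ agree are linearly independent, because $F$ is a simplex and the $c_i$ span the dual space. So the perturbed equations have a solution near $\mu$, and the strict inequalities at the other vertices persist. We obtain:

*Every collapsible polyhedron is PL homeomorphic to the efficient set of all problems in a non-empty open set of linear problems on a simplex.*

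**Example 5.4.** *Strongly convex objectives.*

With the same notation, identify functionals with vectors. On $Z$ consider the squared Euclidean distances
$$v\mapsto|v+Rc_i|^2,\qquad i=1,\dots,e,$$
where $R>0$. By strict convexity, the efficient points are the minimal points of the convex combinations of these functions. Thus, $v\in Z$ is efficient if and only if $v\in Z_{w+v/R}$ for some $w\in\Omega$.

For large $R$ we have $w+v/R\in\operatorname{int}K^*$ for all $w\in\Omega$ and $v\in Z$. So each efficient point lies in $X^\circ$. Conversely, if $v$ lies in a bounded face $F$ of $Q$, then we can take $w=w_F-v/R\in\Omega$. We obtain:

*Every collapsible polyhedron in $\mathbb R^{N-1}$ is PL homeomorphic to the efficient set of a Euclidean location problem on a polytope in $\mathbb R^N$.*

This contrasts with the simplex theorems [6, 9] for strongly convex problems without side-conditions.

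**Example 5.5.** *The number of objectives.*

By Theorem 3.5, every tree occurs for $N=3$. We show that a tree with $m\ge3$ endpoints requires at least $m$ linear objectives, for every $N$.

Let the tree be $M(Z,\Omega)$, where $\Omega$ now consists of the positive combinations of the objectives $c_1,\dots,c_e$. Let $x$ be an endpoint and let $[x,y]$ be the efficient edge at $x$.

There is an index $i$ with $c_i(y)>c_i(x)$. Otherwise the efficiency of $x$ would give $c_i(y)=c_i(x)$ for all $i$. A functional in $\Omega$ which is minimal on a second efficient edge at $y$ would then be minimal at $x$ too. This would give an efficient face of dimension at least two.

So the convex set $\Omega_x:=\{w\in\Omega\mid w(y)>w(x)\}$ is non-empty. By Lemmas 2.2 and 2.3, $M(Z,\Omega_x)$ is a connected union of efficient faces. It does not contain $y$. It contains $x$, since a functional in $\Omega$ with minimal face $[x,y]$ is a limit of elements of $\Omega_x$. Hence $M(Z,\Omega_x)=\{x\}$.

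In particular, $Z_w=\{x\}$ for all $w\in\Omega$ near $c_i$. Different endpoints therefore have different indices $i$, and $e\ge m$.

## REFERENCES

[1] K. ADIPRASITO, I. IZMESTIEV, *Derived subdivisions make every PL sphere polytopal*, Israel J. Math., 208 (2015), pp. 443-450.

[2] B. BROSOWSKI, A. CONCI, *On vector optimization and parametric programming*, Segundas Jornadas Latino Americanas de Matematica Aplicada, Rio de Janeiro, 2 (1983), pp. 483-495.

[3] B. BROSOWSKI, A.R. DA SILVA, *Scalarization of vectorial relations applied to certain optimization problems*, Note di Matematica, 11 (1991), pp. 61-91.

[4] A. CHEN, F. FRICK, A. SHIU, *Neural codes, decidability, and a new local obstruction to convexity*, SIAM J. Appl. Algebra Geom., 3 (2019), pp. 44-66.

[5] G. EWALD, G.C. SHEPHARD, *Stellar subdivisions of boundary complexes of convex polytopes*, Math. Ann., 210 (1974), pp. 7-16.

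[6] N. HAMADA, K. HAYANO, S. ICHIKI, Y. KABATA, H. TERAMOTO, *Topology of Pareto sets of strongly convex problems*, arXiv:1904.03615.

[7] V.T. HIEU, *A connectedness result for convex polynomial multi-objective optimization without boundedness*, arXiv:2610.01029.

[8] J.F.P. HUDSON, *Piecewise linear topology*, W.A. Benjamin, New York, 1969.

[9] S. ICHIKI, N. HAMADA, *Simpliciality of strongly convex problems*, arXiv:1912.09328.

[10] J.R. ISBELL, *Six theorems about injective metric spaces*, Comment. Math. Helv., 39 (1964), pp. 65-76.

[11] H. ISERMANN, *Proper efficiency and the linear vector maximum problem*, Operations Research, 22 (1974), pp. 189-191.

[12] R.A. JEFFS, I. NOVIK, *Convex union representability and convex codes*, Int. Math. Res. Not., (2021), pp. 7132-7158.

[13] D.T. LUC, *Structure of the efficient point set*, Proc. Amer. Math. Soc., 95 (1985), pp. 433-440.

[14] P.H. NACCACHE, *Connectedness of the set of nondominated outcomes in multicriteria optimization*, J. Optim. Theory Appl., 25 (1978), pp. 459-467.

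[15] B. PELEG, *Topological properties of the efficient point set*, Proc. Amer. Math. Soc., 35 (1972), pp. 531-536.

[16] C.P. ROURKE, B.J. SANDERSON, *Introduction to piecewise-linear topology*, Springer-Verlag, Berlin, Heidelberg, New York, 1972.

[17] M. VAN DE VEL, *Collapsible polyhedra and median spaces*, Proc. Amer. Math. Soc., 126 (1998), pp. 2811-2818.

[18] I.A. VOLODIN, V.E. KUZNETSOV, A.T. FOMENKO, *The problem of discriminating algorithmically the standard three-dimensional sphere*, Russian Math. Surveys, 29:5 (1974), pp. 71-172.

[19] E.C. ZEEMAN, *On the dunce hat*, Topology, 2 (1964), pp. 341-358.
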